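# On Single-Input Linear Systems Under Energy-Constrained DoS Jamming: A Square-Root Law for Comparable Real Unstable Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single-input controllable linear plant that holds the last control value it has received. A Denial-of-Service (DoS) jammer may erase up to a fraction $\rho$ of the packets in each period of length $T$, in any pattern. The $n$ unstable poles are assumed real and positive, with sum $h$. When their median is comparable to their mean, we prove that the largest tolerable $\rho$ is of order $\max\{1/\sqrt{1+hT},\,1/n\}$. A static pole-placement gain attains this order, and no causal strategy exceeds it at any packet rate. The constants in the two bounds are explicit but far apart.

## I. Introduction

In a *cyber-physical system*, the controller often reaches the plant through a wireless link, which a *Denial-of-Service (DoS)* attacker can jam. Jamming consumes energy, so the attacker is usually limited to a fraction of each period, called its *duty cycle*. A basic security question is how large a duty cycle the control loop can tolerate.

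Shisheh Foroush and Martínez [1] studied this question for a single-input plant that only holds its last command. Their jammer spends its energy in one pulse per period, at a known position. For plants of order at most four, they showed that placing all poles at $-\lambda$, with $\lambda$ large, defeats every duty cycle below one, whatever the period $T$. We ask what happens when the jammer keeps its energy budget per period but may spend it in any pattern.

For attacks of unknown pattern, De Persis and Tesi [2], [3] give sufficient conditions on duration and frequency under which a given gain remains stabilizing. Feng and Tesi [4] reach the best possible such condition by running a predictor at the plant, which the architecture of [1] excludes. Attack rates that destabilize a given closed loop appear in [5]. Jammers with limited actions over a finite horizon are studied in [6], [7].

A bound on the losses in each window is also known as a weakly-hard constraint. Stability tests for given controllers are developed in [8]. Stabilizability is decided in [9] when the input may depend on the entire loss sequence. For independent random losses and an actuator that applies zero after a loss, the mean-square threshold of [10] tends to one as the packet rate grows. The closest negative result is due to Chitour and Sigalotti [11]. They show that no static gain stabilizes certain planar systems whose input may be switched off for a large part of each window. We know of no earlier bound below one that covers all causal strategies at all packet rates, or that identifies the role of $T$.

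Here we treat plants whose unstable poles $a_1\ge\dots\ge a_n$ are real and positive, with sum $h$. Transmissions take place in time slots, and the jammer pays a full slot for each erased packet. We prove that the largest tolerable duty cycle $\rho^*$ satisfies, for every $m\le n$,

$$
\max\Big\{\frac1{31\sqrt{hT}+10},\frac1{2n+1}\Big\}\le\rho^*\le10^5\max\Big\{\frac1{\sqrt{ma_mT}},\frac1m\Big\}. \tag{1}
$$

The two sides have the same order when the median unstable pole is comparable to the mean. The lower bound uses a static gain, as in [1]. Its square-root term comes from shifting only about $\sqrt{hT}$ poles and reflecting the others. The upper bound allows nonlinear, time-varying strategies with memory and acknowledgments. Its constant is not optimized and makes it informative only for very large $n$, so (1) should be read as a scaling law.

Section II sets up the problem, and Section III collects three auxiliary results. Section IV constructs the gain. Section V proves the upper bound and the main theorem. Section VI gives two examples, including a second-order plant that no strategy protects from a $90\%$ jammer with a long period. Section VII concludes.

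## II. Problem Formulation

This section describes the plant, the jammer and the operator's strategies.

The plant is

$$
\dot x(t)=Ax(t)+Bu(t), \tag{2}
$$

where $u$ is scalar and $(A,B)$ is controllable. Throughout, we assume that the eigenvalues of $A$ with nonnegative real part are real and positive. We list them with multiplicity as $a_1\ge\dots\ge a_n>0$, where $n\ge1$, and put $h=\sum_i a_i$. The stable eigenvalues are arbitrary.

Each period of length $T$ is divided into $N$ slots of length $\tau=T/N$. At time $t_k=k\tau$ the operator sends a real number $\tilde u_k$. We write $\sigma_k=1$ if the jammer erases this packet and $\sigma_k=0$ otherwise. The input on $[t_k,t_{k+1})$ is

$$
u_k=\begin{cases}\tilde u_k,&\sigma_k=0,\\ u_{k-1},&\sigma_k=1,\end{cases}\qquad u_{-1}=0 .
$$

For $1\le M\le N$, let $\mathcal J(M,N)$ be the set of sequences $\sigma$ with at most $M$ erasures in each period $\{pN,\dots,pN+N-1\}$, $p\ge0$. The duty cycle is $M/N$.

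A *causal strategy* chooses $\tilde u_k$ as an arbitrary function of $x(0),\sigma_0,\dots,\sigma_{k-1}$. These data determine the past trajectory, so all deterministic feedback laws are included. Event-triggered rules on the grid $\{t_k\}$ are included as well, since silence has the same effect as resending $u_{k-1}$.

A strategy is *resilient* to $\mathcal J(M,N)$ if there is a constant $c$ such that $|x(t)|\le c|x(0)|$ and $x(t)\to0$ for all $x(0)$ and all $\sigma\in\mathcal J(M,N)$.

> *[Problem formulation]*: Given the plant (2) and the period $T$, estimate
> $$\rho^*=\sup\{M/N:\ \text{some causal strategy is resilient to }\mathcal J(M,N)\}.$$

The supremum runs over all $N$, so the packet rate is unrestricted.

## III. Preliminaries

This section prepares the test functions used for the upper bound. Let $\mathcal E$ be the space of real solutions $\kappa(y)$ of

$$
\prod_{i=1}^n\Big(\frac{d}{dy}+a_i\tau\Big)\kappa=0 .
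$$

**Proposition 3.1.** Consider two bounded trajectories of (2) with the same initial state. Suppose that their inputs $u,u'$ are constant on slots and agree before $t_k$. Put $v_j=u_{k+j}-u_{k+j-1}$, and define $v'_j$ likewise. Then

$$
\sum_{j\ge0}\kappa(j)v_j=\sum_{j\ge0}\kappa(j)v'_j\qquad\text{for all }\kappa\in\mathcal E .
$$

*Proof.* Both inputs are bounded, because

$$
\tau Bu_i=x(t_{i+1})-x(t_i)-\int_{t_i}^{t_{i+1}}Ax\,dt. \tag{3}
$$

Use controllable canonical coordinates and move the time origin to $t_k$. The Laplace transforms of the differences $x_1-x_1'$ and $u-u'$ are analytic for $\operatorname{Re}s>0$, and the second is $\det(sI-A)$ times the first. The second also equals $s^{-1}\sum_j(v_j-v_j')e^{-sj\tau}$. Hence this series vanishes at each $a_i$, at least to its multiplicity, which is the assertion. ∎

**Proposition 3.2.** Let $m\le n$, and let $P$ be a real polynomial of degree less than $m$ with only real zeros. There is a probability measure $\mu$ on $[a_m\tau,a_1\tau]$ such that $P\psi\in\mathcal E$, where

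$$
\psi(y)=\int e^{-\alpha y}\,d\mu(\alpha).
$$

*Proof.* Let $y_1,\dots,y_r$ be the zeros of $P$. Put $y_0=y$, and $\alpha_i=a_{i+1}\tau$ for $0\le i\le r$. The Harish-Chandra–Itzykson–Zuber formula [12], [13] states that

$$
\det\big[e^{-\alpha_iy_j}\big]_{i,j=0}^r=c_r\,\Delta(\alpha_0,\dots,\alpha_r)\,\Delta(y_0,\dots,y_r)\int e^{-\sum_{i,j}\alpha_iy_j|U_{ij}|^2}dU .
$$

Here $c_r\ne0$, $\Delta$ is the Vandermonde determinant, and $dU$ is Haar measure on the unitary group of order $r+1$.

Suppose first that the $\alpha_i$ are distinct and the zeros are simple. As a function of $y$, the left side is annihilated by $\prod_i(d/dy+\alpha_i)$. The right side is a nonzero multiple of $P(y)$ times a positive mixture of exponentials $e^{-\alpha y}$, with $\alpha=\sum_i\alpha_i|U_{i0}|^2$. Each such $\alpha$ is a convex combination of the $\alpha_i$, which proves this case.

In general, perturb the $\alpha_i$ and the zeros, and take a weak limit of the resulting measures. The products converge with all their derivatives, so the differential equation passes to the limit. ∎

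Let $C_\nu$ be the Chebyshev polynomial of degree $\nu\ge2$. We use the following form of Fejér's kernel, together with an envelope for it:

$$
\Phi_\nu(y)=\frac{1-C_\nu(1-8y/\nu^2)}{8y},\qquad E_\nu(y)=\min\Big\{1,\frac1{4y}\Big\}\max\Big\{1,\frac{16y}{\nu^2}\Big\}^{\nu}.
$$

**Proposition 3.3.** The polynomial $\Phi_\nu$ has degree $\nu-1$, satisfies $\Phi_\nu(0)=1$, and has all its zeros in $[1,\infty)$. Moreover, $\Phi_\nu(y)\ge1-4y/3$ on $[0,1]$, and

$$
|\Phi_\nu(y)|\le E_\nu(y),\qquad|\Phi_\nu'(y)|\le8E_\nu(y)\qquad(y>0).
$$

*Proof.* The zeros are $(\nu^2/4)\sin^2(\pi i/\nu)\ge1$ for $1\le i<\nu$. Let $\Gamma=\max\{1,16y/\nu^2\}^\nu$. The standard Chebyshev estimates [14] give $|C_\nu|\le\Gamma$ and $|C_\nu'|\le\nu^2\Gamma$ on $[1-8y/\nu^2,1]$. The first yields $|\Phi_\nu|\le\Gamma/(4y)$. Next,

$$
\Phi_\nu(y)=\nu^{-2}\int_0^1C_\nu'(1-8ty/\nu^2)\,dt,\qquad(y\Phi_\nu)'=\nu^{-2}C_\nu'(1-8y/\nu^2).
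$$

These identities give $\Phi_\nu(0)=1$, $|\Phi_\nu|\le\Gamma$ and $|\Phi_\nu'|\le2\Gamma/y$. Finally, $|C_\nu''|\le\nu^4/3$ on $[-1,1]$, so differentiating the integral gives $|\Phi_\nu'|\le4/3$ on $[0,1]$. All the assertions follow. ∎

## IV. Pole Placement and Triggering Strategy

This section proves the lower bound in (1). The operator sends $\tilde u_k=Kx(t_k)$ in every slot. The gain $K$ leaves the stable poles in place and moves each $a_i$ to a point $-p_i<0$. Define

$$
S(s)=1+K(sI-A-BK)^{-1}B=\prod_{i=1}^nS_i(s),\qquad S_i(s)=\frac{s-a_i}{s+p_i},
$$

and let $G(s)=s(S(s)-1)$, a proper rational function.

We treat the holding error by a small-gain argument, as is customary for sampled-data loops [15]. The norm carries a weight that follows the jammer's spending.

**Proposition 4.1.** Let $0<\beta<\theta$. Suppose that $G=G_1+G_2$, with real rational functions satisfying $|G_1|\le\gamma_1$ on $\operatorname{Re}s\ge-\beta$ and $|G_2|\le\gamma_2$ on $\operatorname{Re}s\ge0$. If

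$$
\gamma_1+e^{2\beta T}\gamma_2<\theta-\beta, \tag{4}
$$

then $K$ is resilient whenever $M/N\le\beta/\theta$ and $\tau\le1/(2\theta)$.

*Proof.* Let $\chi(t)$ be the indicator of the erased slots, and put

$$
D(t)=\max_{0\le t'\le t}\int_{t'}^t(\theta\chi-\beta),\qquad W=e^{-D},\qquad\phi=\theta-\beta .
$$

Since $\int_{t'}^t\chi\le(M/N)(t-t'+2T)$, we have $e^{-2\beta T}\le W\le1$. Also, $\dot D=\phi$ on erased slots, and $We^{-\beta t}$ is nonincreasing.

Let $\varepsilon=u-Kx$ and $g=K\dot x$. Then $\dot x=(A+BK)x+B\varepsilon$. The error $\varepsilon$ is reset to zero at each delivery and otherwise obeys $\dot\varepsilon=-g$. On a run of erased slots,

$$
\frac d{dt}(W\varepsilon)^2\le-\phi(W\varepsilon)^2+\frac{(Wg)^2}{\phi}.
$$

Over such a run, $\phi^2\int(W\varepsilon)^2$ is therefore at most $\int(Wg)^2$ plus the initial value of $\phi(W\varepsilon)^2$. On a delivered slot, the Cauchy–Schwarz inequality gives

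$$
(W\varepsilon)^2\le\tau e^{2\beta\tau}\int_{t_k}^{t_{k+1}}(Wg)^2 .
$$

We charge the initial value of each run to the delivered slot before it. That slot then receives the factor

$$
(\phi^2\tau^2+\phi\tau)e^{2\beta\tau}\le\max_{0\le y\le1/2}(y^2+y)e^{1-2y}=\tfrac34 .
$$

Hence, in the $L^2$ norm on any interval $[0,t_k]$,

$$
\phi^2\|W\varepsilon\|^2\le\phi|Kx(0)|^2+\|Wg\|^2. \tag{5}
$$

The signal $g$ is the response of $G$ to $\varepsilon$, plus the free response $K(A+BK)e^{(A+BK)t}x(0)$. By Parseval's identity and causality, $G_1$ has gain at most $\gamma_1$ in the weight $e^{\beta t}$ on every interval $[0,t']$. On $[0,t_k]$, the nonincreasing function $W^2e^{-2\beta t}$ is a positive mixture of indicators of such intervals. So $G_1$ has gain at most $\gamma_1$ in the weight $W$ too. The gain of $G_2$ in this weight is at most $e^{2\beta T}\gamma_2$. Thus

$$
\|Wg\|\le(\gamma_1+e^{2\beta T}\gamma_2)\|W\varepsilon\|+c'|x(0)|,
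$$

with $c'$ independent of $\sigma$ and $k$.

By (4) and (5), the $L^2(0,\infty)$ norm of $\varepsilon$ is at most a constant times $|x(0)|$, uniformly in $\sigma$. Resilience follows because $A+BK$ is Hurwitz. ∎

We apply this to two gains. The first is the gain of [1], used on the unstable modes. The second reflects all unstable poles and shifts only some of them. Reflecting and shifting all poles is the pattern of [16].

**Theorem 4.2.**

1. Let $\rho<1/(2n+1)$. For all large $\lambda$, the choice $p_1=\dots=p_n=\lambda$ is resilient whenever $M/N\le\rho$ and $\tau$ is small enough.
2. Let $L=\lceil7\sqrt{hT}\rceil$ and suppose that $L\le n$. Put $\beta=8h/L$, and choose $p_i=a_i+4\beta$ for $i\le L$ and $p_i=a_i$ for $i>L$. This gain is resilient whenever
$$
\frac MN\le\frac1{31\sqrt{hT}+10}\qquad\text{and}\qquad\tau\le\frac1{150h}.
$$

*Proof.* Telescoping the product $S$ gives

$$
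|G(s)|\le\sum_{i=1}^n(a_i+p_i)\frac{|s|}{|s+p_i|}\prod_{j<i}|S_j(s)|. \tag{6}
$$

For any $\beta>0$, on the line $\operatorname{Re}s=-\beta$ we have

$$
|s+p_i|^2-|s-a_i|^2=(p_i+a_i)(p_i-a_i-2\beta), \tag{7}
$$

and $|s|\le|s+p_i|$ whenever $p_i\ge2\beta$.

For part 1, take $\beta=(\lambda-a_1)/2$. By (6), (7) and the maximum principle, $|G|\le h+n\lambda$ on $\operatorname{Re}s\ge-\beta$. Apply Proposition 4.1 with $G_2=0$ and $\theta=\beta+n\lambda+2h$. The ratio $\beta/\theta$ tends to $1/(2n+1)$ as $\lambda\to\infty$.

For part 2, note that $a_i\le h/i$. In particular, $a_i\le\beta/8$ for $i>L$.

**Claim 4.3.** On the line $\operatorname{Re}s=-\beta$ we have $|G|\le35h$. On the annulus $\beta/2\le|s|\le\beta$, and on the half-disc $|s|\le\beta$, $\operatorname{Re}s\ge0$, we have $|S|\le e^{-L/3}$.

*Proof of Claim 4.3.* On the line, put $y=\beta^2/|s|^2\le1$. By (7), $|S_i|\le1$ for $i\le L$. For $L/2<i\le L$ we also have $|s-a_i|\le5|s|/4$, so

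$$
|S_i|^{-2}\ge1+\frac{8\beta^2}{|s-a_i|^2}\ge1+5y\ge6^y .
$$

Hence $\prod_{i\le L}|S_i|^2\le6^{-Ly/2}$. For $i>L$ we have $|s+a_i|\ge7|s|/8$ and $|S_i|^2=1+4a_i\beta/|s+a_i|^2$. Any product of these squared factors is at most $e^{32Ly/49}$. Since $32/49<\frac12\log6$, all the partial products in (6) are at most one. Therefore $|G|\le\frac{16}7h+4\beta L\le35h$.

Now let $|s|\le\beta$. The function $a\mapsto\log\frac{a+\beta}{a+3\beta}$ is increasing and concave, and the mean of $a_1,\dots,a_L$ is at most $\beta/8$. Thus

$$
\prod_{i\le L}|S_i|\le\prod_{i\le L}\frac{a_i+\beta}{a_i+3\beta}\le\Big(\frac9{25}\Big)^L\le e^{-L}.
$$

The remaining product is at most one if $\operatorname{Re}s\ge0$. If $|s|\ge\beta/2$, it is at most $\prod_{i>L}\big(1+\frac{16a_i}{3\beta}\big)\le e^{2L/3}$. •

Let $G_2$ be the sum of the principal parts of $sS(s)$ at the poles $-a_i$, $i>L$. For $|s|\ge\beta$,

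$$
|G_2(s)|=\Big|\frac1{2\pi\mathrm i}\oint_{|\zeta|=\beta/2}\frac{\zeta S(\zeta)}{s-\zeta}\,d\zeta\Big|\le\frac\beta2e^{-L/3}.
$$

The function $sS-G_2$ has no pole in $|s|\le\beta$, so the maximum principle bounds it there by $\frac32\beta e^{-L/3}$. With the estimate on the half-disc, this gives $\gamma_2=\frac52\beta e^{-L/3}$. The proper function $G_1=G-G_2$ has no pole in $\operatorname{Re}s\ge-\beta$, so we may take $\gamma_1=35h+\beta/2$.

The choice of $L$ gives $2\beta T=16hT/L\le L/3$. The left side of (4) is then at most $35h+3\beta$, and (4) holds with $\theta=35h+5\beta\le75h$. Finally,

$$
\frac\beta\theta=\frac8{35L+40}\ge\frac1{31\sqrt{hT}+10}.\qquad∎
$$

**Remark 4.4.** Shifting $L$ poles gives a tolerance of order $1/L$. The unshifted modes enter the loop with strength $e^{-L/3}$, which must offset an amplification of at most $e^{16hT/L}$. Balancing the two exponents produces the square root.

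## V. Stability Analysis of Arbitrary Causal Strategies

We now prove the main result. Recall that the unstable poles are assumed real and positive.

**Theorem 5.1.** Let $1\le m\le n$, and suppose that

$$
\frac MN\ge10^5\max\Big\{\frac1{\sqrt{ma_mT}},\frac1m\Big\}. \tag{8}
$$

Then, for every causal strategy and every $x(0)$ outside the stable subspace of $A$,

$$
\sup_{\sigma\in\mathcal J(M,N)}\ \sup_{t\ge0}|x(t)|=\infty .
$$

Consequently, (1) holds. If $a_{\lceil n/2\rceil}\ge\delta h/n$ for some $\delta\in(0,1]$, then

$$
\frac1{33}\le\frac{\rho^*}{\max\{1/\sqrt{1+hT},\,1/n\}}\le\frac{2\cdot10^5}{\sqrt\delta}. \tag{9}
$$

*Proof.* Fix the strategy and $x(0)$, and suppose that the supremum is finite. By (3), the inputs are uniformly bounded too. Put

$$
\rho=M/N,\qquad\ell=\lceil2/\rho\rceil,\qquad q=6000\,\ell,\qquad\bar X=q/2+N,
$$

so that $2\le\ell\le3/\rho$. There are four steps:

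1. We give the jammer a credit account, and define a supremum $Q$ of the input jumps weighted by the credit.
2. We compare two continuations of a history, one with a burst of erasures and one without.
3. We construct a test function in $\mathcal E$ that is concentrated on the burst.
4. We deduce from Proposition 3.1 that $Q=0$.

**Step 1.** The credit starts at $\bar X$. In slot $k$ it changes from $X$ to $\min\{X+1-\ell\sigma_k,\bar X\}$. An erasure is permitted only when $X\ge q/2$.

Every sequence obeying this rule lies in $\mathcal J(M,N)$. Indeed, suppose that a period contains $J\ge1$ erasures. The credit just before the last one is at least $q/2$ and at most $\bar X+N-1-\ell(J-1)$. Hence $J-1<2N/\ell\le M$.

Call a finite history $\omega$ *solvent* if it obeys the rule and its final credit satisfies $X(\omega)\ge q/2$. Appending a delivery gives another solvent history, written $\omega0$. Let $v(\omega)$ be the jump of the input at that delivery. Since $v$ is bounded and $X(\omega)\le\bar X$, the recursion

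$$
z(\omega)=v(\omega)+\Big(1-\frac1{\lceil X(\omega)/(\ell q)\rceil}\Big)z(\omega0) \tag{10}
$$

has a unique bounded solution on the solvent histories. Define

$$
Q=\sup_{\omega\text{ solvent}}X(\omega)^q\,|z(\omega)|<\infty .
$$

**Step 2.** Fix a solvent history with credit $X$, and put

$$
\eta=\frac X{\ell q},\qquad H=\lceil\eta\rceil,\qquad d=\lceil1/\eta\rceil,\qquad b=Hd .
$$

At least one of $H$ and $d$ equals one. Moreover,

$$
\frac\eta2\le\frac Hd\le2\eta,\qquad d\le2\ell,\qquad\frac{\ell H}X\le\frac{2d}q\le\frac12. \tag{11}
$$

In the *first continuation*, nothing more is erased. After $j$ slots the credit is $X_j=\min\{X+j,\bar X\}$.

In the *second continuation*, the next $H$ packets are erased, and none after them. For $j\ge H$ the credit is

$$
X_j'=\min\{X+j-\ell H,\bar X\}\ge(1-2d/q)X_j .
$$

This continuation obeys the rule and is solvent for all $j\ge b$, as the following cases show:

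- If $H\ge2$, then $X>\ell q$, and the credit never falls below $X/2\ge q/2$.
- If $H=1$ and $X\ge q$, the credit never falls below $q-\ell\ge q/2$.
- If $H=1$ and $X<q$, the single erasure is permitted. Also $b=d>\ell$, so $X_j'\ge X$ for $j\ge b$.

Let $v_j$ and $v_j'$ be the input jumps along the two continuations, so that $v_j'=0$ for $j<H$. Let $z_j$, for $j\ge0$, and $z_j'$, for $j\ge b$, be the values of $z$ along them. Put $H_j=\lceil X_j/(\ell q)\rceil\ge H$ and $H_j'=\lceil X_j'/(\ell q)\rceil\ge H/2$. Since $(1-2d/q)^{-q}\le16^d$, the definition of $Q$ gives

$$
X^q|z_j|\le Q\,w(j),\qquad X^q|z_j'|\le16^dQ\,w(j),\qquad w(y)=\Big(\frac X{\min\{X+y,\bar X\}}\Big)^q. \tag{12}
$$

The function $w$ is nonincreasing and at most one for $y\ge0$.

**Step 3.** Let $\nu_1=\lfloor q/(12d)\rfloor$ and $\nu_2=1+\lceil12q/(a_mT)\rceil$. Define

$$
P(y)=\prod_{i=1}^d\Big(1-\frac y{iH}\Big)\cdot\Phi_{\nu_1}(y/b)^{12d}\cdot\Phi_{\nu_2}(y/\bar X)^q .
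$$

Combining exact integer zeros with a Chebyshev factor is a known device in discrete polynomial approximation; see [17]. The last factor controls $P$ beyond $\bar X$, where the credit has stopped growing. Its degree is the source of the square root.

By (8), $q\le18000/\rho\le0.18\min\{m,\sqrt{ma_mT}\}$. Therefore

$$
\deg P\le2q+\frac{12q^2}{a_mT}\le0.36m+0.39m<m .
$$

All zeros of $P$ are real and at least $H$. Proposition 3.2 supplies $\kappa=P\psi\in\mathcal E$. We have $\kappa(0)=1$, and $\kappa(j)=0$ for every integer $j\in[H,b]$.

Define

$$
r_j=\kappa(j)-\Big(1-\frac1{H_{j-1}}\Big)\kappa(j-1),
$$

and define $r_j'$ in the same way with $H_{j-1}'$. We apply Proposition 3.1 to the two continuations, substitute (10), and sum by parts. This gives

$$
z_0=-\sum_{j=1}^Hr_jz_j-\sum_{j>b}r_jz_j+\sum_{j>b}r_j'z_j'. \tag{13}
$$

All series converge absolutely, since $\kappa$ decays exponentially.

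**Step 4.** Write $\psi_*=\psi(H/4)$. We estimate the first sum in (13) and then the two tails.

**Claim 5.2.** $\displaystyle\sum_{j=1}^H|r_j|\le1-4.8\cdot10^{-4}\,\psi_*$.

*Proof of Claim 5.2.* On $[0,H]$, the function $\kappa$ is $1-y/H$ times a nonnegative nonincreasing function. Hence $\kappa(j)\le(1-1/H)\kappa(j-1)$ for $1\le j\le H$. So $r_j\le0$ in this range, and

$$
\sum_{j=1}^H|r_j|=1-\sum_{j=0}^{H-1}\frac{\kappa(j)}{H_j}.
$$

If $H=1$, the right side is zero and the claim holds.

Let $H\ge2$. Then $d=1$, and (11) gives $qH/\bar X\le2/\ell\le1$. By Proposition 3.3 and Bernoulli's inequality,

$$
P(H/4)\ge\frac34\Big(\frac23\Big)^{12}\Big(1-\frac H{3\bar X}\Big)^q\ge\frac12\Big(\frac23\Big)^{12}.
$$

There are at least $H/4$ integers $j\in[0,H/4]$. Each satisfies $\kappa(j)\ge P(H/4)\psi_*$. Each also satisfies $H_j\le2H$, because $X_j\le2X$. The subtracted sum is thus at least $(2/3)^{12}\psi_*/16>4.8\cdot10^{-4}\psi_*$. •

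**Claim 5.3.** Let $c_0=e\cdot4^{-12}$. Both $\sum_{j>b}|r_j|w(j)$ and $\sum_{j>b}|r_j'|w(j)$ are at most $109\,d^2c_0^d\,\psi_*$.

*Proof of Claim 5.3.* Let $y\ge b$ and $\bar\alpha=a_m\tau$. We bound the four factors of $\kappa$ in turn.

(i) The $i$th linear factor has modulus at most $y/(iH)$. The product of these bounds is $(y/H)^d/d!\le(ey/b)^d$.

(ii) Since $q/(12d)\ge250$, we have $\nu_1\ge q/(13d)$. By (11),

$$
b\nu_1^2\ge\frac{\eta q^2}{338}=\frac{6000X}{338}\ge16X .
$$

As $12d\nu_1\le q$, it follows that

$$
E_{\nu_1}(y/b)^{12d}\le\Big(\frac b{4y}\Big)^{12d}\max\{1,y/X\}^q .
$$

(iii) Using $\max\{1,t\}\le e^{t/e}$, $\bar X\ge N$ and $\nu_2\ge12q/(a_mT)$, we obtain

$$
E_{\nu_2}(y/\bar X)^q\le\min\{1,\bar X/y\}^q\,e^{6qy/(N\nu_2)}\le\min\{1,\bar X/y\}^q\,e^{\bar\alpha y/2}.
$$

(iv) For $\alpha\ge\bar\alpha$ and $y\ge H$, we have $e^{-\alpha y}\le e^{-\bar\alpha y/2}e^{-\alpha H/2}$. Also $\alpha e^{-\alpha H/4}\le2/H$. Integrating against $\mu$ gives

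$$
\psi(y)\le\psi_*e^{-\bar\alpha y/2},\qquad|\psi'(y)|\le\frac2H\psi_*e^{-\bar\alpha y/2}.
$$

Since $X\le\bar X$, we have $\max\{X,y\}\min\{1,\bar X/y\}\le\min\{X+y,\bar X\}$. Multiplying the four bounds therefore yields

$$
|\kappa(y)|\,w(y)\le\psi_*c_0^d(b/y)^{11d}\le\psi_*c_0^d(b/y)^2 .
$$

By the product rule and Proposition 3.3, the same bound holds for $|\kappa'(y)|w(y)$ with the extra factor

$$
\frac dy+\frac{96d}b+\frac{8q}{\bar X}+\frac2H\le\frac{107d}H .
$$

Here we used $q/\bar X\le1/(\eta\ell)\le d/H$.

For $j>b$, both $|r_j|$ and $|r_j'|$ are at most $\int_{j-1}^j|\kappa'|+\frac2H|\kappa(j-1)|$. Since $w$ is nonincreasing and $\kappa(b)=0$, each sum in the claim is at most

$$
\frac{107d+2}H\,\psi_*c_0^d\int_b^\infty(b/y)^2\,dy\le109\,d^2c_0^d\,\psi_* .\qquad•
$$

The quantity $109d^2(1+16^d)c_0^d$ is largest at $d=1$, where it is below $3.1\cdot10^{-4}$. Combining (12), (13) and the two claims gives

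$$
X^q|z_0|\le(1-10^{-4}\psi_*)\,Q .
$$

The bound $\psi_*\ge e^{-a_1\tau\bar X}>0$ does not depend on the history. Taking the supremum over solvent histories forces $Q=0$.

By (10), $v$ then vanishes on every solvent history. In particular, $u\equiv0$ when no packet is erased, so $e^{At}x(0)$ is bounded. This contradicts the choice of $x(0)$, and proves the first assertion and the upper bound in (1).

The lower bound in (1) follows from Theorem 4.2 by letting $N\to\infty$. If part 2 of that theorem does not apply, then $n<7\sqrt{hT}$, and part 1 already gives the larger of the two terms.

For (9), the left inequality follows from $31\sqrt{hT}+10\le33\sqrt{1+hT}$. For the right one, take $m=\lceil n/2\rceil$, so that $ma_m\ge\delta h/2$. Use (1) when $hT\ge1$, and $\rho^*\le1$ otherwise. ∎

**Remark 5.4.** Under (8), no causal strategy even achieves $x(t)\to0$ for all $x(0)$ and all $\sigma\in\mathcal J(M,N)$. This is clear if $M=N$, so let $M<N$ and suppose that one did. Superposing its responses to a basis of initial states makes it linear. We extend it to a nonzero initial held input by first sending zero for a full period.

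By (3), the matrix taking the initial pair $(x,u)$ to its value after $p$ periods tends to zero along each $\sigma$. By König's lemma, its norm first falls below $1/2$ within a number of periods bounded independently of $\sigma$. Restarting at that moment gives a resilient strategy, contrary to Theorem 5.1.

## VI. Examples

The first example shows that splitting the pulse matters already at order two. The second exhibits both regimes of (9).

### A. Example 1: $2\times2$ system

Consider

$$
\dot x=\begin{bmatrix}0&1\\-1&2\end{bmatrix}x+\begin{bmatrix}0\\1\end{bmatrix}u,
$$

which has a double pole at $1$. By [1], it can be stabilized against a single-pulse jammer of any duty cycle below one. We show that no causal strategy is resilient to $\mathcal J(M,N)$ if $T\ge480$ and $M/N\ge0.9$.

Let $x_2(0)\ne0$. The function $\xi=e^{-t}x_2$ is continuous, and it is affine between deliveries. After a delivery at $t_k$ with $\xi(t_k)\ne0$, we can thus write $\xi(t_{k+j})=(1-gj)\xi(t_k)$ up to the next delivery. The number $g$ is determined by the operator's packet.

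Let $R$ be the smallest of $1,2,4,\dots$ that is at least $1/\tau$. A delivery has class $1$ if $g>1/2$, and class $r\in\{2,4,\dots,R\}$ if $1/(2r)<g\le1/r$. Otherwise it has no class. After deliveries number $1,r+1,2r+1,\dots$ of class $r$, the jammer erases the next $8r-1$ packets. It erases nothing else.

A delivery followed by such a burst multiplies $|\xi|$ by more than $3$. The next $r-1$ deliveries of that class together multiply it by at least $(1-1/r)^{r-1}>1/3$. A delivery without a class multiplies it by at least $1-\min\{1,\tau\}/2\ge2^{-\tau}$. Hence, at every delivery,

$$
|x_2(t_k)|\ge(e/2)^{t_k}|x_2(0)| .
$$

It remains to check the budget. If $R=1$, every period has at least $\lfloor N/8\rfloor\ge N-M$ deliveries. If $R>1$, then $R<2/\tau\le N/240$. Consider a period with $J$ erasures and $D_r$ deliveries of class $r$. Allowing for one burst begun earlier,

$$
J\le8R+\sum_r8r\lceil D_r/r\rceil\le8(N-J)+24R .
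$$

This gives $J\le0.9N\le M$.

### B. Example 2: $2n\times2n$ system

Consider a chain of $2n$ cells actuated at one end:

$$
\dot x_1=x_2+u,\qquad\dot x_i=x_{i-1}+x_{i+1}\quad(1<i<2n),\qquad\dot x_{2n}=x_{2n-1}.
$$

The pair $(A,B)$ is controllable, and its unstable poles are $a_i=2\cos\frac{i\pi}{2n+1}$ for $1\le i\le n$. Thus $a_{\lceil n/2\rceil}\ge1$ and $n/2\le h\le2n$, so (9) applies with $\delta=1/2$.

Up to absolute constants, $\rho^*$ equals $1/\sqrt{nT}$ for $1/n\le T\le n$, and $1/n$ for $T\ge n$. For a fixed period, the tolerance therefore tends to zero like $n^{-1/2}$, although $\|A\|\le2$ for every $n$.

## VII. Conclusions and Future Work

We have bounded the duty cycle that a single-input plant with a holding actuator can tolerate when the jammer may distribute its energy freely within each period. For real positive unstable poles whose median is comparable to their mean, the tolerance has order $\max\{1/\sqrt{1+hT},1/n\}$. For these plants, static pole placement is within a constant factor of the best causal strategy.

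Three questions remain. The first is to narrow the gap between the constants in (9). The second is to find the correct order when a few poles carry most of the sum $h$, since the two sides of (1) can then differ. The third is to treat complex unstable poles, which the proofs of the square-root bounds do not cover.

## References

[1] H. Shisheh Foroush and S. Martínez, "On single-input controllable linear systems under periodic DoS jamming attacks," arXiv:1209.4101, 2012.

[2] C. De Persis and P. Tesi, "Resilient control under denial-of-service," arXiv:1311.5143, 2013.

[3] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Automat. Control*, vol. 60, 2015.

[4] S. Feng and P. Tesi, "Resilient control under denial-of-service: Robust design," arXiv:1603.02564, 2016.

[5] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Networked control under random and malicious packet losses," arXiv:1606.05245, 2016.

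[6] S. Amin, A. Cárdenas, and S. Sastry, "Safe and secure networked control systems under denial-of-service attacks," *Hybrid Systems: Computation and Control*, 2009.

[7] A. Gupta, C. Langbort, and T. Başar, "Optimal control in the presence of an intelligent jammer with limited actions," *Proc. IEEE Conf. Decision and Control*, 2010.

[8] N. Vreman, P. Pazzaglia, J. Wang, V. Magron, and M. Maggio, "Stability of linear systems under extended weakly-hard constraints," arXiv:2101.11312, 2021.

[9] R. M. Jungers, A. Kundu, and W. P. M. H. Heemels, "Observability and controllability analysis of linear systems subject to data losses," arXiv:1609.05840, 2016.

[10] N. Elia, "Remote stabilization over fading channels," *Systems & Control Letters*, vol. 54, 2005.

[11] Y. Chitour and M. Sigalotti, "On the stabilization of persistently excited linear systems," *SIAM J. Control Optim.*, vol. 48, 2010.

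[12] Harish-Chandra, "Differential operators on a semisimple Lie algebra," *Amer. J. Math.*, vol. 79, 1957.

[13] C. Itzykson and J.-B. Zuber, "The planar approximation. II," *J. Math. Phys.*, vol. 21, 1980.

[14] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, 1990.

[15] L. Mirkin, "Some remarks on the use of time-varying delay to model sample-and-hold circuits," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[16] B. Zhou, G. Duan, and Z. Lin, "A parametric Lyapunov equation approach to the design of low gain feedback," *IEEE Trans. Automat. Control*, vol. 53, 2008.

[17] J. Kahn, N. Linial, and A. Samorodnitsky, "Inclusion-exclusion: Exact and approximate," *Combinatorica*, vol. 16, 1996.
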